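# A Short Proof of the Li–Wang Minimax Inequality for Vector-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li and Wang proved two minimax inequalities for a continuous mapping on a product of compact convex sets that is cone-convex in one variable and properly quasiconcave in the other. Their ordering cone is closed, convex and pointed, with nonempty interior and a compact base. This note proves both inequalities in the same setting by a direct connectedness argument, quoting only the separation of a point from an open convex set. The argument also removes the additional hypothesis of their second inequality and extends both inequalities from properly minimal to weakly minimal points.

**Keywords**—Minimax inequalities, Vector-valued mapping, Proper quasiconvexity, Level sets.

For a continuous real function $f$ on a product $X\times Y$ of nonempty compact convex sets, convex in $x$ and quasiconcave in $y$, the classical minimax theorem [1,2] gives

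$$\min_{x\in X}\max_{y\in Y}f(x,y)\le\max_{y\in Y}\min_{x\in X}f(x,y). \tag{1}$$

When $f$ takes values in an ordered vector space, each side of (1) becomes a set and the inequality becomes an inclusion. Results of this kind are due to Nieuwenhuis [3], Ferro [4,5], Tanaka [6], and Li and Wang [7]; see [8] for set-valued mappings. The proof in [7] scalarizes a properly minimal point, invokes a scalar minimax theorem, and translates the outcome back. Here we work with the vector order itself. This avoids both the scalarization theorem and the scalar minimax theorem, and it yields a stronger conclusion.

We begin by fixing terminology. All vector spaces are real. Let $C$ be a closed convex cone in a topological vector space $Z$, with $C\cap(-C)=\{0\}$ (that is, $C$ is pointed) and $\operatorname{int}C\ne\emptyset$. Write

$$a\le b\iff b-a\in C,\qquad a<b\iff b-a\in\operatorname{int}C.$$

The set $\operatorname{int}C$ is invariant under multiplication by positive numbers and under addition of elements of $C$. In particular, $a\le b<c$ implies $a<c$. Put $\operatorname{cone}S=\{ts:t\ge0,\ s\in S\}$. A base of $C$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. The symbol $[p,q]$ denotes the line segment from $p$ to $q$.

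**DEFINITION 1.** (See [7,9].) The sets of maximal, weakly minimal, and Benson properly minimal points of $S\subset Z$ are, respectively,

$$\begin{aligned}
\operatorname{Max}S&=\{z\in S: S\cap(z+C)=\{z\}\},\\
\operatorname{Min}_wS&=\{z\in S:\text{no }s\in S\text{ satisfies }s<z\},\\
\operatorname{Min}_pS&=\{z\in S:(-C)\cap\operatorname{cl}\operatorname{cone}(S+C-z)=\{0\}\}.
\end{aligned}$$

**DEFINITION 2.** (See [4,7].) Let $g$ map a convex set into $Z$, and write $u=(1-t)p+tq$. We call $g$

(i) **$C$-convex** if $g(u)\le(1-t)g(p)+tg(q)$ for all $p,q$ and all $t\in[0,1]$;

(ii) **properly quasi-$C$-convex** if, for all $p,q$ and all $t\in[0,1]$, at least one of $g(u)\le g(p)$ and $g(u)\le g(q)$ holds.

The result to be proved is the following.

**THEOREM 1.** *Let $X$ and $Y$ be nonempty compact convex sets in Hausdorff topological vector spaces. Let $Z$ be a Hausdorff topological vector space ordered by a closed convex pointed cone $C$ with nonempty interior and a compact base. Suppose that*

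(i) *$f:X\times Y\to Z$ is continuous;*

(ii) *$f(\cdot,y)$ is $C$-convex for every $y\in Y$;*

(iii) *$-f(x,\cdot)$ is properly quasi-$C$-convex for every $x\in X$.*

*Then the sets*

$$V=\bigcup_{x\in X}\operatorname{Max}f(x,Y),\qquad W=\bigcup_{y\in Y}\operatorname{Min}_wf(X,y)$$

*satisfy*

$$\emptyset\ne\operatorname{Min}_pV\subset\operatorname{Min}_wV\subset W\subset\operatorname{Max}W-C. \tag{2}$$

*In particular, both conclusions of [7, Theorem 1] hold:*

$$\emptyset\ne\operatorname{Min}_pV\subset\operatorname{Max}W+\bigl(Z\setminus(C\setminus\{0\})\bigr), \tag{3}$$

$$\operatorname{Min}_pV\subset\operatorname{Max}W-C. \tag{4}$$

**PROOF.** For $R\subset X\times Y$, write $R(x)=\{y:(x,y)\in R\}$. We use two elementary facts.

(a) A convex set that is covered by two closed sets and meets both of them also meets their intersection. This holds because convex sets are connected.

(b) If $R\subset X\times Y$ and $L\subset Y$ are closed, then $\{x:R(x)\cap L\ne\emptyset\}$ is closed. Indeed, it is the projection of the compact set $R\cap(X\times L)$.

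*First, each $f(x,Y)$ has a greatest element.* Consider the closed set

$$G=\{(x,y):f(x,y)\ge f(x,y')\text{ for all }y'\in Y\}.$$

Fix $x$. The set $U(y')=\{y:f(x,y)\ge f(x,y')\}$ is closed, contains $y'$, and is convex by (iii). Also by (iii), $[y_1,y_2]\subset U(y_1)\cup U(y_2)$. So (a) gives a point $y_3\in U(y_1)\cap U(y_2)$, and then $U(y_3)\subset U(y_1)\cap U(y_2)$. Thus the sets $U(y')$ have the finite intersection property, and their intersection $G(x)$ is nonempty and convex. The value of $f(x,\cdot)$ on $G(x)$ is the greatest element of $f(x,Y)$, and hence its only maximal point. Therefore $V=f(G)$, a nonempty compact set.

*Next, $\operatorname{Min}_wV\subset W$.* Let $\bar z\in\operatorname{Min}_wV$, and choose $\bar x$ so that $\bar z$ is the greatest element of $f(\bar x,Y)$. The set

$$A=\{(x,y):f(x,y)\not<\bar z\}$$

is closed, and it contains $G$ because $\bar z$ is weakly minimal in $f(G)$. Each $A(x)$ is convex: if $f(x,y)<\bar z$ at a point $y$ of a segment, then by (iii) the same holds at one of its endpoints. Moreover,

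$$A(u)\subset A(x_1)\cup A(x_2)\qquad\text{if }u\in[x_1,x_2], \tag{5}$$

$$A(u)\subset A(x)\qquad\text{if }u=(1-t)\bar x+tx,\quad 0<t\le1. \tag{6}$$

For (5), note that $f(x_1,y)<\bar z$ and $f(x_2,y)<\bar z$ imply $f(u,y)<\bar z$ by (ii). For (6), if $f(x,y)<\bar z$, then (ii) and $f(\bar x,y)\le\bar z$ give $f(u,y)\le(1-t)\bar z+tf(x,y)<\bar z$.

Call a closed convex subset of $Y$ a *transversal* if it meets $A(x)$ for every $x\in X$. For $x$ and $u$ as in (6), we have $\emptyset\ne G(u)\subset A(u)\subset A(x)$. Letting $t\to0$ and using (b), we get $G(\bar x)\cap A(x)\ne\emptyset$. So $G(\bar x)$ is a transversal.

If $K$ is a transversal and $x_1\in X$, then $K\cap A(x_1)$ is again a transversal. To see this, take $x_2\in X$ and put

$$S_i=\{u\in X:A(u)\cap K\cap A(x_i)\ne\emptyset\},\qquad i=1,2.$$

These sets are closed by (b). Since $K$ is a transversal, $x_i\in S_i$, and (5) shows that $S_1\cup S_2$ covers $[x_1,x_2]$. By (a), some $u\in[x_1,x_2]$ lies in $S_1\cap S_2$. The convex set $K\cap A(u)$ then meets both $A(x_1)$ and $A(x_2)$, and it is covered by them. By (a) again, $K\cap A(x_1)\cap A(x_2)\ne\emptyset$, as claimed.

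By induction, every set $G(\bar x)\cap A(x_1)\cap\dots\cap A(x_n)$ is a transversal, and so is nonempty. Compactness of $Y$ now gives a point

$$\bar y\in G(\bar x)\cap\bigcap_{x\in X}A(x).$$

This says that $\bar z=f(\bar x,\bar y)\in\operatorname{Min}_wf(X,\bar y)$. Hence $\bar z\in W$.

*Finally, we check the two ends of* (2). Both use a continuous linear functional $h$ that is positive on $C\setminus\{0\}$. Its existence is standard and is taken for granted in [7]; we include the construction. Let $B$ be a compact base and fix $e\in\operatorname{int}C$. For $b\in B$ we have $-b\notin C$, so $\varepsilon e-b\notin C$ for some $\varepsilon>0$. The open convex set $b-\varepsilon e+\operatorname{int}C$ therefore omits $0$, and it contains $b+C$. In any topological vector space, a nonempty open convex set omitting $0$ admits a continuous linear functional that is positive on it [10, Theorem 3.4(a)]. We obtain $h_b$ positive on $b+C$, whence $h_b(b)>0$ and $h_b\ge0$ on $C$. Finitely many of the open sets $\{h_b>0\}$ cover $B$, and the sum of the corresponding functionals is the required $h$.

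Let $z$ minimize $h$ on the compact set $V$. Then $h\ge0$ on $\operatorname{cl}\operatorname{cone}(V+C-z)$, while $h<0$ on $(-C)\setminus\{0\}$. Thus $z\in\operatorname{Min}_pV$, and this set is nonempty.

Since $C$ is pointed and has a base, $0\notin\operatorname{int}C$. So if $v,v'\in V$ and $v'<v$, then $v'-v$ is a nonzero point of $(-C)\cap(V+C-v)$. This proves $\operatorname{Min}_pV\subset\operatorname{Min}_wV$.

The set $W$ is compact, being the image under $f$ of the closed set

$$\{(x,y):f(x',y)\not<f(x,y)\text{ for all }x'\in X\}.$$

Given $w\in W$, let $w'$ maximize $h$ on $W\cap(w+C)$. Any other point of $W\cap(w'+C)$ would belong to $W\cap(w+C)$ and have a larger value of $h$. Hence $w'\in\operatorname{Max}W$, and $w\in\operatorname{Max}W-C$.

This proves (2), and with it (4). Pointedness gives $-C\subset Z\setminus(C\setminus\{0\})$, so (3) follows as well. ∎

**REMARK 1.** Li and Wang obtain (4) under the additional condition

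(iv) $\operatorname{Min}_pV\subset\operatorname{Max}f(x,Y)-C$ for every $x\in X$.

Theorem 1 shows that this condition can be dropped. It is a real restriction, since it forces $V$ to have a least element. For example, take $X=Y=[0,1]$, $C=\mathbb R^2_+$ and $f(x,y)=(x,1-x)$. Then (i)–(iii) hold and (iv) fails. Note also that the central inclusion $\operatorname{Min}_wV\subset W$ was proved without a base of $C$ or any linear functional.

**REMARK 2.** Besides the existence of $h$, the proof in [7] rests on six quoted results:

- Ferro's lemma that $x\mapsto\operatorname{Max}f(x,Y)$ is single-valued, continuous and $C$-convex [4];
- Benson's two scalarization theorems [9];
- Stachó's minimax theorem [11];
- the compactness of $W$ [5];
- the domination property of compact sets [12].

The proof above quotes none of them. It has no need for the continuity and convexity assertions of Ferro's lemma, or for the harder of Benson's theorems, which supports each properly minimal point by a strictly positive functional. The transversal argument takes the place of the minimax theorem; for $Z=\mathbb R$ and $C=\mathbb R_+$ it proves (1). The remaining ingredients are known, and were reproved above in a few lines each. They are the existence of a greatest element [4], the proper minimality of a minimizer of $h$ [9], and the two facts about $W$ [5,12].

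**REMARK 3.** The use of connectedness in minimax theory goes back to Wu [13]. The passage from $K$ to $K\cap A(x_1)$ is the level set argument of Joó [14], developed in [11] and closely related to [15,16]. Taking a limit of maximizers along a segment is familiar from Danskin's work [17]. Deriving vector minimax inequalities from cone saddle points is the approach of Nieuwenhuis [3] and Tanaka [6], and in [6] the saddle points come from coincidence and fixed point theorems. What the present note adds is the observation, based on (6), that Joó's argument can be run on the vector level sets $A(x)$ starting from $G(\bar x)$. This produces a saddle point whose value is any prescribed element of $\operatorname{Min}_wV$.

## REFERENCES

1. J. von Neumann, Zur Theorie der Gesellschaftsspiele, *Math. Ann.* **100**, 295–320 (1928).
2. M. Sion, On general minimax theorems, *Pacific J. Math.* **8**, 171–176 (1958).
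3. J.W. Nieuwenhuis, Some minimax theorems in vector-valued functions, *J. Optim. Theory Appl.* **40**, 463–475 (1983).
4. F. Ferro, A minimax theorem for vector-valued functions, *J. Optim. Theory Appl.* **60**, 19–31 (1989).
5. F. Ferro, A minimax theorem for vector-valued functions, Part 2, *J. Optim. Theory Appl.* **68**, 35–48 (1991).
6. T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. Optim. Theory Appl.* **81**, 355–377 (1994).
7. Z.F. Li and S.Y. Wang, A minimax inequality for vector-valued mappings, *Appl. Math. Lett.* **12**, 31–35 (1999).
8. S.J. Li, G.Y. Chen, K.L. Teo and X.Q. Yang, Generalized minimax inequalities for set-valued mappings, *J. Math. Anal. Appl.* **281**, 707–723 (2003).
9. H.P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, *J. Math. Anal. Appl.* **71**, 232–241 (1979).
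10. W. Rudin, *Functional Analysis*, Second edition, McGraw-Hill, New York (1991).
11. L.L. Stachó, Minimax theorems beyond topological vector spaces, *Acta Sci. Math. (Szeged)* **42**, 157–164 (1980).
12. G.Y. Chen, A generalized section theorem and a minimax inequality for a vector-valued mapping, *Optimization* **22**, 745–754 (1991).
13. W.-T. Wu, A remark on the fundamental theorem in the theory of games, *Sci. Record (N.S.)* **3**, 229–233 (1959).
14. I. Joó, A simple proof for von Neumann's minimax theorem, *Acta Sci. Math. (Szeged)* **42**, 91–94 (1980).
15. H. Komiya, Elementary proof for Sion's minimax theorem, *Kodai Math. J.* **11**, 5–7 (1988).
16. J. Kindler, Topological intersection theorems, *Proc. Amer. Math. Soc.* **117**, 1003–1011 (1993).
17. J.M. Danskin, The theory of max-min, with applications, *SIAM J. Appl. Math.* **14**, 641–664 (1966).
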